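# Algorithmic Sufficient Statistics Preserve Strong Structure Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vereshchagin proved that the structure function of a strong sufficient statistic is a shift of that of the data. We prove the same for the structure function of $\alpha$-strong models, for every $\alpha$, with a logarithmic error that does not depend on $\alpha$. The statistic need only be a strong best-fit model. It follows that normality is inherited with error $O(\varepsilon+\log n)$. The earlier bound was $O((\varepsilon+\delta+\log n)\sqrt n)$ and applied only to minimal sufficient statistics.

## 1 Introduction

Let $x$ be a string of $n$ bits. A *model*, or *statistic*, for $x$ is a finite set $A\ni x$. It is *sufficient* if $C(A)+\log|A|\approx C(x)$, where $C$ is Kolmogorov complexity. It is *$\alpha$-strong* if a total program of length at most $\alpha$ maps $x$ to $A$, and *strong* if this holds for a small $\alpha$. Let $g_x(j)$ be the least complexity of a model for $x$ with at most $2^j$ elements.

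Vereshchagin [6] proposed to regard a strong sufficient statistic $A$ as $x$ with noise removed. He supported this by proving two properties. The first is

$$g_A(j)\approx g_x(j+\log|A|). \tag{1}$$

The second is that every minimal sufficient statistic for $x$ is simple given $A$.

Equality (1) counts all models, including those that the strength requirement was meant to exclude. It leaves open the possibility that removing noise destroys the good *strong* models. Let $g_x^\alpha$ be defined like $g_x$, using only $\alpha$-strong models. Our main result, Theorem 3, is

$$g_A^\alpha(j)\approx g_x^\alpha(j+\log|A|)\quad\text{for all }\alpha\text{ and }j. \tag{2}$$

If $A$ is $\varepsilon$-strong and $\varepsilon$-sufficient, the error is $3\varepsilon+O(\log n)$, both in the value and in $\alpha$. The case $\alpha=\infty$ is (1). Moreover, sufficiency can be replaced by a weaker assumption: $A$ is nearly the best model at its own level of complexity.

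The closest earlier result is due to Milovanov [3, Theorem 17]; see also [8, Section 7.7]. A string is *normal* if $g_x^\alpha\approx g_x$ for a small $\alpha$. Milovanov showed that a strong minimal sufficient statistic for a normal string is normal, with error $O((\varepsilon+\delta+\log n)\sqrt n)$, where $\delta$ measures minimality. This gives (2) in that special case. We remove the factor $\sqrt n$, and we need neither normality of $x$ nor minimality or sufficiency of $A$.

We also extend the second property (Theorems 5 and 6), and construct normal strings of every simple shape with logarithmic precision (Theorem 8).

## 2 Kolmogorov complexity

For background see [2]. We write $l(p)$ for the length of a string $p$ and $\log i$ for $\lceil\log_2 i\rceil$. Finite sets of strings are identified with strings through a computable bijection. Thus a finite set can itself have models, and any output of a program can be read as a finite set.

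Fix a programming language that simulates every other language by adding a fixed prefix to its programs. Let $p(v)$ be the output of $p$ on input $v$. The least length of $p$ with $p(v)=u$ is $C(u|v)$. If $p$ must also be total, we get the *total conditional complexity* $CT(u|v)$.

Call $p$ *$n$-total* if it halts on all inputs of length $n$. Unlike totality, this property is enumerable.

Besides symmetry of information, we use the following elementary facts.

- $C(u|v)\le CT(u|v)\le C(u)+O(1)$.
- $CT(w|u)\le CT(w|v)+CT(v|u)+O(\log(s+2))$, where $s$ is the smaller of the two summands.
- Let $\Phi$ be a fixed partial computable function. If $\Phi(w,\cdot)$ is total and $\Phi(w,v)=u$, then $CT(u|v)\le C(w)+O(1)$. In particular, $w$ may be a finite table sending $v$ to $u$, extended by a default value.
- (Cutting.) Suppose $u\in M$ and $\log|M|\le j+s$. Split $M$ into $2^s$ consecutive pieces of nearly equal size. The piece $M'$ containing $u$ has $\log|M'|\le j$, and
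$$C(M')\le C(M)+s+O(\log(s+2)),\qquad CT(M'|u)\le CT(M|u)+O(\log(s+2)).$$
- (Counting halting computations.) Suppose a list of at most $2^k$ computations has complexity $O(\log n)$. Then the list of those that halt, with their results, has complexity at most $k+O(\log n)$, since it suffices to know how many halt. Running one program on all $n$-bit inputs counts as one computation.

**Error terms.** Throughout, $x$ has length $n\ge2$, and $\varepsilon,\delta,\gamma$ are natural numbers. The words *with advice* mean "using $O(\log n)$ additional bits". Advice can specify a bounded number of integers of size $O(n)$. In our proofs, the constants hidden in $O(\cdot)$ do not depend on the constant $c$ of the theorem being proved, so $c$ can be chosen last.

## 3 Algorithmic sufficient and best-fit statistics

Write $\Lambda(A)=C(A)+\log|A|$. Every model $T$ for $x$ satisfies $\Lambda(T)\ge C(x)-O(\log n)$. A model $A$ is *$\varepsilon$-sufficient* if $\Lambda(A)\le C(x)+\varepsilon$.

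A sufficient statistic is thus nearly as good as any model. We will only compare $A$ with models that are not much more complex than $A$. Call $A\ni x$ an *$(\varepsilon,\gamma)$-best-fit* model if every model $T$ for $x$ satisfies

$$C(T)\le C(A)+\gamma\ \Longrightarrow\ \Lambda(T)\ge\Lambda(A)-\varepsilon .$$

An $\varepsilon$-sufficient statistic is $(\varepsilon+O(\log n),\gamma)$-best-fit for every $\gamma$. A best-fit model, on the other hand, may have $\Lambda(A)-C(x)$ of order $n$.

We need two lemmas about enumerations. Both are versions of the technique of universal, or standard, models from [1, 9]; see [8, Section 4].

A *simple enumeration* is a program of length $O(\log n)$ that prints $K\le 2^{O(n)}$ distinct objects. It need not halt. Write $K=2^{s_1}+2^{s_2}+\cdots$ with $s_1>s_2>\cdots$, and split the printed sequence into consecutive groups of these sizes. These groups are the *blocks* of the enumeration.

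**Lemma 1.** *Let $L$ be a block of a simple enumeration that prints at most $2^k$ objects.*

*(a) There are at most $k+1$ blocks, and $C(L)+\log|L|\le k+O(\log n)$.*

*(b) $C(L|u)=O(\log n)$ for every $u\in L$.*

*(c) If $L'$ is also a block of a simple enumeration, then $C(L|L')=O(\log n)$ or $C(L'|L)=O(\log n)$.*

*Proof.* Let $|L|=2^s$. The block occupies positions $h2^s+1,\dots,(h+1)2^s$, where $h+1=\lfloor K/2^s\rfloor$. So $L$ is computed from $h$ with advice. Since $h<2^{k-s}$, this gives (a). For (b), wait until $u$ is printed. Its position and $s$ determine $h$.

For (c), run both enumerations in parallel, and suppose that $L$ is completed no later than $L'$. Given $L'$, wait until its enumeration has printed all of $L'$. The enumeration containing $L$ has by then printed $K'$ objects, where
$$(h+1)2^s\le K'\le K<(h+2)2^s.$$
Hence $K'$ and $s$ determine $h$. □

The next lemma will show that $x$ behaves like a typical element of a best-fit model in the situations we need.

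**Lemma 2.** *Let $(Z_v)$ be an indexed family of at most $2^k$ subsets of $\{0,1\}^n$, where $k=O(n)$. Suppose that a simple enumeration prints the pairs $(v,x')$ with $x'\in Z_v$, and that the whole family has complexity at most $r$. If $x\in Z_v$, then $x$ has a model $T$ with*

$$C(T)\le r+O(\log n),\qquad \Lambda(T)\le k+\log|Z_v|+O(\log n).$$

*Proof.* Let $s=\log|Z_v|$. For each index $v'$, retain the first $2^s$ strings enumerated into $Z_{v'}$, or all of them if there are fewer. Print the retained strings as they appear, omitting repetitions. This simple enumeration prints at most $2^{k+s}$ strings, including $x$.

Let $T$ be the block containing $x$. Lemma 1(a) bounds $\Lambda(T)$. Given the whole family, we can tell when the last pair has been printed, and so compute all the blocks with advice. This bounds $C(T)$. □

## 4 The strong structure function of a statistic

For a finite object $u$ and $\alpha\in\mathbb N\cup\{\infty\}$, put

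$$g_u^\alpha(j)=\min\{C(M)\mid u\in M,\ \log|M|\le j,\ CT(M|u)\le\alpha\},$$

with $\min\emptyset=\infty$. Then $g_u^\infty=g_u$. For small $\alpha$ the two functions can be far apart: there are *strange* strings, whose strong sufficient statistics are all much more complex than their minimal sufficient statistics [7], [8, Section 7.4].

**Theorem 3 (on the strong structure function of a best-fit statistic).** *There is a constant $c$ with the following property. Let $A$ be an $\varepsilon$-strong $(\varepsilon,c\log n)$-best-fit model for a string $x$ of length $n$. Put $m=\log|A|$ and $\Delta=3\varepsilon+c\log n$. Then for all $\alpha\in\mathbb N\cup\{\infty\}$ and $j\in\mathbb N$,*

$$g_A^{\alpha+\Delta}(j)\le g_x^\alpha(j+m)+\Delta, \tag{3}$$

$$g_x^{\alpha+\Delta}(j+m)\le g_A^\alpha(j)+\Delta. \tag{4}$$

*In particular, both inequalities hold with $\Delta=3\varepsilon+O(\log n)$ for every $\varepsilon$-strong $\varepsilon$-sufficient statistic.*

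For $\alpha=\infty$ and sufficient $A$, this is [6, Theorem 7] in the form quoted in [3, Theorem 16]. In [6] itself, the logarithmic term involves $C(A)+\log|A|+j$ in place of the length $n$. Our proof does use the length.

The theorem applies, for example, to $x=yz$, where $l(z)=m$ and $C(z|y)\ge m-\varepsilon$. The set $A=\{yz'\mid l(z')=m\}$ is $O(\log n)$-strong and $(\varepsilon+O(\log n))$-sufficient. Total programs of length $O(\log n)$ convert $y$ to $A$ and back. Applied elementwise, they also convert the models of these two objects. So appending noise to $y$ just shifts all the functions $g_y^\alpha$, which extends [6, Theorem 3].

Neither hypothesis on $A$ can be omitted. For strength this is shown in [6, Theorem 5]. For best fit, take the string $y$ from that theorem. Up to $O(\log k)$, it has $g_y(j)=k$ for $j\le k$ and $g_y(2k)=0$. Let $x=y0^k$ and $A=\{yz'\mid l(z')=k\}$. Then $g_x\approx g_y\approx g_A$, the model $A$ is strong, and even $C(A)\approx g_x(\log|A|)$. Yet $g_A(k)\approx k$, while $g_x(k+\log|A|)\approx0$.

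The difficult inequality is (3). We will see that many elements of $A$ have strong models as good as those of $x$. A randomized program could therefore pick an element of $A$ and use it in place of $x$. The obstacle is the removal of this randomness. Whether an element is suitable depends on the complexity of its model, which a short total program cannot test.

We use a sample that is chosen without knowing which models are simple. It may fail for some sets $A$, but for so few that those sets are simple themselves. Replacing randomness by a small fixed sample is Newman's idea [5]. Bounding the complexity of the exceptions by counting them follows Muchnik [4].

**Lemma 4.** *Let $k\ge n$ and $t\ge0$ be integers. Let $\mathcal Y$ be a family of pairwise disjoint nonempty subsets of $\{0,1\}^n$, and let $\mathcal W$ be a family of at most $2^k$ subsets of $\{0,1\}^n$. There is a set $R\subseteq\{0,1\}^n$ such that:*

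*(a) $|R\cap W|\le 8k(1+2^{-t}|W|)$ for every $W\in\mathcal Y\cup\mathcal W$.*

*(b) If $U$ is a union of $h\ge1$ sets from $\mathcal W$, not necessarily distinct, then fewer than $h$ sets $Y\in\mathcal Y$ satisfy*
$$|Y\cap U|\ge2^t\quad\text{and}\quad Y\cap U\cap R=\emptyset .$$

*Proof.* Put each string into $R$ independently with probability $\rho=\min\{1,4k2^{-t}\}$.

For a fixed $W$, the expectation of $2^{|R\cap W|}$ is $(1+\rho)^{|W|}\le2^{2\rho|W|}$. By Markov's inequality,
$$\Pr\bigl[\,|R\cap W|\ge2\rho|W|+k+2\,\bigr]\le2^{-k-2}.$$
There are at most $2^{k+1}$ sets $W$. Hence (a) fails with probability at most $1/2$.

If $\rho=1$, then (b) is trivial. Otherwise, fix $h$ sets from $\mathcal W$ with union $U$, and $h$ distinct sets $Y\in\mathcal Y$ with $|Y\cap U|\ge2^t$. These $h$ intersections are disjoint. So $R$ misses all of them with probability at most
$$(1-\rho)^{h2^t}\le\exp(-4kh).$$
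The $2h$ sets can be chosen in at most $2^{2kh}$ ways. Thus (b) fails with probability at most
$$\sum_{h\ge1}\bigl(4\exp(-4)\bigr)^{kh}<1/10 .$$
With positive probability both conditions hold. □

Condition (b) is vacuous for $h>2^n$, so both conditions are decidable. The first suitable $R$ can therefore be computed from $n,k,t,\mathcal Y,\mathcal W$.

*Proof of Theorem 3.* After the easy inequality (4), we show that many elements of $A$ have good strong models. We then restrict the programs and the models involved to one block each. By Lemma 1(c), one of the two blocks determines the other. This gives two cases, and the second uses the sample.

If $\varepsilon>n$, then $\{A\}$ and $\{x\}$ have complexity at most $n+\varepsilon+O(\log n)\le\Delta$. They witness (3) and (4). So assume $\varepsilon\le n$, and let $a=C(A)$. Comparing $A$ with the model $\{0,1\}^n$ gives $a+m=O(n)$.

*Proving (4):* Let $N$ witness $g_A^\alpha(j)$, and put

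$$M'=\bigcup\{B\in N\mid |B|\le2^m\}. \tag{5}$$

Then $A\subseteq M'$ and $\log|M'|\le j+m$. A total program of length $O(\log n)$ maps $N$ to $M'$. Therefore

$$C(M')\le C(N)+O(\log n),\qquad CT(M'|A)\le CT(N|A)+O(\log n). \tag{6}$$

As $A$ is $\varepsilon$-strong, $CT(M'|x)\le\alpha+\varepsilon+O(\log n)$. This proves (4).

*Preparing for (3):* Let $q$ be a shortest total program with $q(x)=A$, and let $e=l(q)$. Then $e\le\varepsilon$ and $e\le a+O(1)$. For an $n$-total program $q'$, define the *$q'$-core* of a finite set $B$ as
$$\{x'\in B\cap\{0,1\}^n\mid q'(x')=B\}.$$
This device comes from [7]; see [3, Lemma 19]. Write $\widehat B$ for the $q$-core of $B$, and let $\mathcal A=\{B\mid\widehat B\ne\emptyset\}$. The sets $\widehat B$ are pairwise disjoint, and $x\in\widehat A$. The family $\mathcal A$ has at most $2^n$ members. It is computed, with all its cores, from $q$ and $n$.

Let $M_0$ witness $i=g_x^\alpha(j+m)$, which we may assume to be finite. Decreasing $\alpha$ if necessary, assume $\alpha=CT(M_0|x)\le i+O(1)$. If $i\ge a$, the model $\{A\}$ proves (3). If $j\ge n$, the model $\mathcal A$ proves it. So assume $i<a$ and $j<n$. All numerical parameters are now $O(n)$.

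It suffices to find a set $N\ni A$ with

$$\begin{aligned}
C(N)&\le i+\varepsilon+O(\log n),\\
\log|N|&\le j+2\varepsilon+O(\log n),\\
CT(N|A)&\le\alpha+3\varepsilon+O(\log n).
\end{aligned} \tag{7}$$

Indeed, cutting such an $N$ down to size $2^j$ gives (3).

*Proving that many elements of $\widehat A$ have good models:* Let $G$ consist of all $x'\in\{0,1\}^n$ for which some $n$-total program $p$ of length at most $\alpha$ satisfies
$$x'\in p(x'),\qquad C(p(x'))\le i,\qquad |p(x')|\le2^{j+m}.$$
The set $G$ contains $x$ and can be enumerated with advice.

Consider all pairs of programs $(w,q')$ with $l(w)\le a$ and $l(q')\le e$. If $w$ outputs a set $B$ on the empty input and $q'$ is $n$-total, let $Z_{w,q'}$ be the intersection of $G$ with the $q'$-core of $B$. Otherwise let $Z_{w,q'}$ be empty.

This family has at most $2^{a+e+2}$ members, one of which is $G\cap\widehat A$. Membership in its sets can be enumerated with advice. To compute the whole family, it is enough to know which programs of length at most $a$ halt on the empty input, and which programs of length at most $\max\{e,\alpha\}\le a+O(1)$ are $n$-total. Counting these halting computations together shows that the family has complexity at most $a+O(\log n)$.

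By Lemma 2, $x$ has a model $T$ with
$$C(T)\le a+O(\log n),\qquad \Lambda(T)\le a+e+\log|G\cap\widehat A|+O(\log n).$$
For large enough $c$, the best-fit assumption gives $\Lambda(T)\ge a+m-\varepsilon$. Hence

$$\log|G\cap\widehat A|\ge m-2\varepsilon-O(\log n). \tag{8}$$

*Choosing two blocks:* Consider two simple enumerations. The first prints the $n$-total programs of length at most $\alpha$. The second prints the sets of complexity at most $i$ and size at most $2^{j+m}$. For a block $\Pi$ of the first enumeration and a finite set $M$, put
$$M^\Pi=\{x'\in M\cap\{0,1\}^n\mid p(x')=M\text{ for some }p\in\Pi\}.$$
The set $G$ is the union of the sets $\bigcup_{M\in L}M^\Pi$, where $\Pi$ and $L$ range over the blocks of the first and second enumeration. There are $O(n^2)$ pairs of blocks. Fix a pair for which
$$U=\bigcup_{M\in L}M^\Pi$$
has the largest intersection with $\widehat A$. This intersection is nonempty. Let $t=\lfloor\log_2|U\cap\widehat A|\rfloor$. By (8) and Lemma 1(a),

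$$0\le m-t\le2\varepsilon+O(\log n), \tag{9}$$

$$C(L)+\log|L|\le i+O(\log n),\qquad C(\Pi)\le\alpha+O(\log n). \tag{10}$$

By Lemma 1(c), one of the following two cases occurs.

*Constructing $N$ when $C(L|\Pi)=O(\log n)$:* Here we use the large-intersection construction of [6, 3]. Let $V$ be the union of the sets in $L$, and put
$$H=\{B\in\mathcal A\mid |\widehat B\cap V|\ge2^t\}.$$
Since $U\subseteq V$, we have $A\in H$. Since the cores are disjoint, $|H|\le|L|\,2^{j+m-t}$. Split $H$ into at most $|L|$ consecutive pieces of size at most $2^{j+m-t}$, and let $N$ be the piece containing $A$. By (9), its size is as required in (7).

The splitting is computed from $L$ and $q$ with advice. Specifying one piece takes $\log|L|$ further bits, so (10) gives $C(N)\le i+\varepsilon+O(\log n)$. The table sending each member of $H$ to its piece does not need these further bits. In the present case $C(L)\le C(\Pi)+O(\log n)$, and so
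$$CT(N|A)\le C(L)+\varepsilon+O(\log n)\le\alpha+\varepsilon+O(\log n).$$
This proves (7) in the first case.

*Constructing $N$ when $C(\Pi|L)=O(\log n)$:* Let $\mathcal Y=\{\widehat B\mid B\in\mathcal A\}$. Let $\mathcal W$ be the family of all sets $M^\Pi$, where $M$ ranges over *all* finite sets. If $M^\Pi$ is nonempty, then $M=p(x')$ for some $p\in\Pi$ and $x'\in\{0,1\}^n$. So $\mathcal W$ is computed from $\Pi$ and $n$, and it has at most $2^k$ members, where $k=n+\alpha+1$.

Let $R$ be the first set given by Lemma 4. It is computed from $\Pi$ and $q$ with advice, without using $L$. There are two possibilities.

First, suppose that $\widehat A\cap U\cap R=\emptyset$. By Lemma 4(b), fewer than $|L|$ sets $B\in\mathcal A$ satisfy
$$|\widehat B\cap U|\ge2^t,\qquad \widehat B\cap U\cap R=\emptyset,$$
and $A$ is one of them. As $L$ determines $\Pi$ with advice, the list of these sets is computed from $L$ and $q$ with advice. Hence
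$$C(A)\le C(L)+\log|L|+\varepsilon+O(\log n)\le i+\varepsilon+O(\log n),$$
and $N=\{A\}$ satisfies (7).

Second, suppose that there is $x^*\in\widehat A\cap U\cap R$. Choose $p\in\Pi$ and $M\in L$ with $x^*\in p(x^*)=M$, and put
$$N=\{q(x')\mid x'\in M^\Pi\cap R\}.$$
This set contains $q(x^*)=A$. By Lemma 4(a), $|N|\le16k\,2^{j+m-t}$, so (9) gives the size bound in (7).

From $M$ we obtain $L$ with advice, by Lemma 1(b). From $L$ we obtain $\Pi$ with advice. Using $q$, we then compute $R$ and $N$. Since $C(M)\le i$, this gives $C(N)\le i+\varepsilon+O(\log n)$.

It remains to bound $CT(N|A)$. Let $r$ be the position of $x^*$ in $\widehat A\cap R$. By Lemma 4(a), $r\le16k\,2^{m-t}$. For every $B\in\mathcal A$ with $|\widehat B\cap R|\ge r$, let $x_B$ be the $r$th element of $\widehat B\cap R$. Consider the finite table
$$B\ \longmapsto\ \{q(x')\mid x'\in(p(x_B))^\Pi\cap R\}.$$
It sends $A$ to $N$. By Lemma 1(b), $p$ determines $\Pi$ with advice. As $p$ is $n$-total, the whole table is computed from $p$, $q$ and $r$ with advice. Therefore
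$$CT(N|A)\le\alpha+\varepsilon+(m-t)+O(\log n)\le\alpha+3\varepsilon+O(\log n).$$
This completes the proof of (7) and of the theorem. □

## 5 Computing one statistic from another

We turn to the second property. By [6, Theorem 9], due to Chelnokov, a minimal sufficient statistic $M$ is simple given any strong sufficient statistic $A$. The strongest form known to us is [7, Theorem 13], quoted in [3, Theorem 15]. It says that if $M$ is an $\varepsilon$-strong $\varepsilon$-sufficient statistic that is minimal up to $\delta$, and $A$ is $\varepsilon$-sufficient, then $CT(M|A)=O(\varepsilon+\delta+\log C(x))$.

Our first extension assumes neither minimality nor sufficiency of $M$. As in the classical Rao–Blackwell theorem, it replaces a function of the data by an equally good function of the statistic.

**Theorem 5.** *Let $x,A,\Delta$ be as in Theorem 3. For every model $M$ for $x$ with $|M|\ge|A|$ there is a finite set $M'\supseteq A$ such that $\log|M'|\le\log|M|$ and*
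$$C(M')\le C(M)+\Delta+O(\log n),\qquad CT(M'|A)\le CT(M|x)+\Delta+O(\log n).$$

*Proof.* If $\varepsilon>n$, take $M'=A$. Otherwise apply (3) with $\alpha=CT(M|x)$ and $j=\log|M|-m$. Let $N$ be the resulting model for $A$. Define $M'$ by (5) and use (6). □

Suppose, for instance, that $A$ and $M$ are both $\varepsilon$-strong and $\varepsilon$-sufficient. Then, up to $O(\varepsilon+\log n)$, the set $M'$ is strong, sufficient, no more complex than $M$, and satisfies $CT(M'|A)\approx0$. When $|M|<|A|$, the same holds with $M'=A$. So after passing from $x$ to $A$, we can still reach a strong sufficient statistic as simple as any that was available from $x$. This includes strange strings, which have no strong minimal sufficient statistic. We make no claim here about $CT(M|A)$ itself, which is the subject of questions in [8, Section 7.9].

If $M$ is minimal among all models, it need not be replaced. In the next theorem neither model has to be sufficient or strong.

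**Theorem 6.** *There is a constant $c$ with the following property. Let $A$ be an $(\varepsilon,\delta+c\log n)$-best-fit model for a string $x$ of length $n$. Let $M$ be a model for $x$ such that every model $T$ for $x$ satisfies*

$$\Lambda(T)\le\max\{\Lambda(M),\Lambda(A)\}+c\log n\ \Longrightarrow\ C(T)\ge C(M)-\delta. \tag{11}$$

*Then $C(M|A)\le\delta+c\log n$ and*
$$CT(M|A)\le CT(M|x)+\varepsilon+\delta+c\log n .$$

If both models are $\varepsilon$-sufficient, then (11) holds as soon as no $(\varepsilon+c\log n)$-sufficient statistic has complexity below $C(M)-\delta$. This recovers the results just quoted, with error terms in $\log n$.

More generally, $|A|\le|M|$ implies $\Lambda(A)\le\Lambda(M)+\varepsilon$. This follows from best fit if $C(M)\le C(A)$, and is trivial otherwise. In that situation (11) follows from the usual minimality of $M$, in the form of [6, Lemma 8].

The coefficient 1 of $CT(M|x)$ is exact for $\varepsilon$-strong $A$, since then $CT(M|x)\le CT(M|A)+O(\varepsilon+1)$.

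*Proof.* The bound on $C(M|A)$ is the standard argument with universal models from [9]. For $CT(M|A)$ we combine the counting argument of [6, Theorem 12] with Lemmas 1 and 2.

If $\max\{\Lambda(M),\Lambda(A)\}\ge n$, apply (11) to $T=\{0,1\}^n$. This gives $C(M)\le\delta+O(\log n)$, and both claims follow. So assume $\Lambda(M),\Lambda(A)<n$. Put $a=C(A)$, $m=\log|A|$ and $d=C(M|A)$.

*Proving that $d\le\delta+O(\log n)$:* Enumerate the sets of complexity at most $C(M)$ and size at most $2^{\log|M|}$. Let $L$ be the block containing $M$. Define the block $L'\ni A$ in the same way, using the parameters of $A$.

The union of the sets in $L$ is a model for $x$ of complexity at most $C(L)+O(1)$. By Lemma 1(a), its $\Lambda$-value is at most $\Lambda(M)+O(\log n)$. The analogous statements hold for $L'$ and $A$. Thus (11) gives
$$C(L),\ C(L')\ \ge\ C(M)-\delta-O(1).$$
In particular, $\log|L|\le\delta+O(\log n)$ by Lemma 1(a).

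If $C(L|L')=O(\log n)$, it follows that $C(M|L')\le\delta+O(\log n)$. Otherwise, parts (c) and (b) of Lemma 1 give $C(L'|M)=O(\log n)$. Symmetry of information then gives
$$C(M|L')\le C(M)-C(L')+O(\log n)\le\delta+O(\log n).$$
In both cases the claim follows, because $C(L'|A)=O(\log n)$.

*Proving that many elements of $A$ yield $M$:* Let $\alpha=CT(M|x)$. Note that $\alpha\le C(M)+O(1)\le a+d+O(\log n)$.

Consider pairs of programs $(w,w')$ with $l(w)\le a$ and $l(w')\le d$. If $w$ outputs a set $B$ on the empty input and $w'(B)$ is defined, put
$$Z_{w,w'}=\{x'\in B\cap\{0,1\}^n\mid p(x')=w'(B)\text{ for some $n$-total }p\text{ with }l(p)\le\alpha\}.$$
Otherwise let $Z_{w,w'}$ be empty. Membership in these sets can be enumerated with advice. The family is determined by the outcomes of at most $2^{a+d+2}+2^{\alpha+1}$ computations, so its complexity is at most $a+d+O(\log n)$.

Let $Z\ni x$ be a member with $B=A$ and $w'(B)=M$. Lemma 2 gives a model $T$ for $x$ with
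$$C(T)\le a+\delta+O(\log n),\qquad \Lambda(T)\le a+d+\log|Z|+O(\log n).$$
The best-fit assumption now implies $\log|Z|\ge m-\varepsilon-d-O(\log n)$.

*Finding $M$ from $A$ by a total program:* The enumeration of $n$-total programs of length at most $\alpha$ has $O(n)$ blocks. So there are a block $\Pi$ and an integer $t\ge0$, with $m-t\le\varepsilon+d+O(\log n)$, such that at least $2^t$ strings $x'\in A\cap\{0,1\}^n$ satisfy $M\in\{p(x')\mid p\in\Pi\}$.

Given any finite set $B$, list all $u$ that belong to $\{p(x')\mid p\in\Pi\}$ for at least $2^t$ strings $x'\in B\cap\{0,1\}^n$. With $\Pi,t,n$ fixed, this procedure is total. For $B=A$ the list contains $M$ and has at most $|\Pi|\,2^{m-t}$ entries. Specifying the position of $M$ and using Lemma 1(a), we obtain
$$CT(M|A)\le C(\Pi)+\log|\Pi|+m-t+O(\log n)\le\alpha+\varepsilon+\delta+O(\log n).\qquad\square$$

## 6 Normal strings

Call an object $u$ *$(\alpha,\delta)$-normal* if $g_u^\alpha(j)\le g_u(j)+\delta$ for all $j$. The definition in [3] also allows the log-size to grow by $\delta$. By cutting, the two definitions agree up to replacing $\delta$ by $O(\delta+1)$ and adding $O(\log(\delta+2))$ to $\alpha$.

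Milovanov's result [3, Theorem 17] assumes that $x$ is $(\varepsilon,\varepsilon)$-normal, that $\varepsilon\le\sqrt n/2$, and that $A$ is an $\varepsilon$-strong $\varepsilon$-sufficient statistic that is minimal up to $\delta$. (The abstract of [3] speaks of best-fit models, but the theorem concerns minimal sufficient ones.) It concludes that $A$ is normal with both parameters $O((\varepsilon+\delta+\log n)\sqrt n)$. Under these assumptions, the next corollary gives $O(\varepsilon+\log n)$.

**Corollary 7.** *Let $x,A,\Delta$ be as in Theorem 3, with $c$ large enough. If $x$ is $(\alpha,\delta)$-normal, then $A$ is $(\alpha+\Delta,\delta+2\Delta)$-normal. Conversely, if $A$ is $\varepsilon$-sufficient and $(\alpha,\delta)$-normal, then $x$ is $(\alpha+\Delta,\delta+2\Delta)$-normal.*

*Proof.* Use (3), then normality of $x$, then (4) with $\alpha=\infty$:
$$g_A^{\alpha+\Delta}(j)\le g_x^\alpha(j+m)+\Delta\le g_x(j+m)+\delta+\Delta\le g_A(j)+\delta+2\Delta .$$

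For the converse, exchanging the roles of (3) and (4) handles all arguments $j\ge m$. Let $j<m$. If $\varepsilon>n$, use the model $\{x\}$. Otherwise, cutting $A$ gives an $(\varepsilon+O(\log n))$-strong model of size at most $2^j$ and complexity at most
$$C(A)+m-j+O(\log n)\le C(x)-j+\varepsilon+O(\log n)\le g_x(j)+\varepsilon+O(\log n).\qquad\square$$

To use the full precision of this corollary, one needs strings that are normal with logarithmic parameters. The construction for arbitrary shapes in [3, Theorem 10] has error $O(\sqrt{n\log n})$. It applies a general theorem of Vereshchagin and Vitányi [10] to sets defined by a prefix. We use the same sets and the same scheme of repeated repairs. Such a set splits exactly into two halves, which allows the thresholds to be spaced additively and removes the square root.

**Theorem 8.** *Let $g:\{0,\dots,n\}\to\mathbb N$ satisfy $g(n)=0$ and $0\le g(j)-g(j+1)\le1$ for $j<n$. There are a string $x$ of length $n$ and $\alpha=O(\log n)$ such that for all $j\le n$,*
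$$g(j)-O(\log n)\le g_x(j)\le g_x^\alpha(j)\le g(j)+C(g)+O(\log n).$$
*In particular, if $C(g)=O(\log n)$, then $x$ is $(O(\log n),O(\log n))$-normal.*

*Proof.* We enumerate the models that $x$ must avoid, and maintain a candidate whose prefixes change rarely.

Let $b=\log(2n+2)$. For $j\le n$, call a set *$j$-bad* if its size is at most $2^j$ and its complexity is less than $g(j)-b$. There are fewer than $2^{g(j)-b}$ such sets. Since $g(j)+j\le n$, all bad sets together cover at most $2^{n-1}$ strings.

*Constructing $x$:* Enumerate the bad sets. The current *density* of a prefix is the fraction of its $n$-bit extensions covered so far. Put
$$\theta_s=\frac12+\frac{s}{2n+2}.$$
Starting from $0^n$, maintain a candidate whose prefix of length $s$ has density at most $\theta_s$, for every $s\le n$.

When a new bad set violates this condition, let $s$ be the least length at which it fails. Then $s\ge1$. Keep the first $s-1$ bits and choose each later bit so that the density does not increase. This is possible because the density of a prefix is the mean of the densities of its two one-bit extensions. Call this a *repair of level $s$*. After it, all prefixes of length at least $s-1$ have density at most $\theta_{s-1}$.

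Let $x$ be the last candidate. Since $\theta_n<1$, no bad set contains $x$. Hence $g_x(j)\ge g(j)-b$.

*Counting repairs:* Fix $s\ge1$ and let $j=n-s$. To each repair of level $s$, assign the period since the preceding repair of level at most $s$, or since the start if there was none. These periods are disjoint. During each of them, the prefix of length $s$ stays fixed, while its density rises from at most $\theta_{s-1}$ to more than $\theta_s$. So more than $2^j/(2n+2)$ strings become covered in each period.

As $g$ is non-increasing, at most $(n+1)2^{g(j)}$ periods contain the appearance of a $j'$-bad set with $j'\ge j$. The $j'$-bad sets with $j'<j$ cover at most $n2^{g(j)+j}$ strings in total, because $g(j')+j'\le g(j)+j$. Hence there are at most $n(2n+2)2^{g(j)}$ other periods.

Thus level $s$ has $O(n^2)2^{g(j)}$ repairs. Using monotonicity of $g$ again, all levels up to $s$ together have $O(n^3)2^{g(j)}$ repairs.

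The prefix of $x$ of length $n-j$ is determined by $g$, $j$ and the number of these repairs. The set of its $n$-bit extensions therefore has complexity at most $g(j)+C(g)+O(\log n)$. It has size $2^j$ and is $O(\log n)$-strong. For $j\ge n$, use $\{0,1\}^n$. □

We end with two questions. The length of $x$ enters Theorem 3 through $n$-total programs and through the union bound in Lemma 4. It does not enter [6, Theorem 7].

**Question 1.** *Does Theorem 3 hold for $\varepsilon$-strong $\varepsilon$-sufficient $A$ with $\Delta=O(\varepsilon+\log(C(x)+j+2))$?*

Theorem 3 shows that removing noise preserves the whole two-variable function $(\alpha,j)\mapsto g_x^\alpha(j)$, up to a shift. Theorem 8 realizes the simple functions of this kind that do not depend on $\alpha$.

**Question 2.** *Which functions of $\alpha$ and $j$ are logarithmically close to $g_x^\alpha(j)$ for some string $x$?*
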